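# Recovering causal structures and effects from low-order marginals of variables with many states

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independences of low order are attractive for causal structure learning because they can be read off small marginal tables. We ask what these tables reveal in total. The setting is a DAG without hidden variables in which every variable has $q$ states.

To every edge that can be added without creating a cycle we assign a graphical number $\nu$, the order of the smallest nested (Verma-type) constraint that the edge violates. If $\nu\le r-2$, the marginals on $r$ variables detect the edge for almost all parameters. The main result is a converse, valid when $q$ is sufficiently large in terms of the number of nodes. If $\nu>r(r+3)/2$, no polynomial equation between these marginals detects the edge, and on an open set of parameters they can be reproduced exactly without it. A quadratic bound is unavoidable.

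For a known causal order, this gives graphical lower and upper bounds on the union of all DAGs whose marginals satisfy the same equations. For large $q$ we also show that every causal effect which is generically determined by the marginals on $r$ variables can be computed by the rules of Tian and Pearl from marginals on $r(r+3)/2$ variables.

## 1 Introduction

Causal relationships are commonly modelled by directed acyclic graphs (DAGs), and constraint-based algorithms learn these graphs from conditional independences (CIs). A test with a large conditioning set needs a high-dimensional table, which usually cannot be estimated. One therefore wants to extract as much as possible from tables on few variables.

Wienöbst [16] determined what can be extracted from the CIs of order at most $k$. The DAGs faithful to these CIs are summarized by one graph, the *representation*, which contains an edge iff some faithful DAG does. Some edges are missing from it although their endpoints cannot be separated by $k$ nodes.

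The statistical restriction, however, concerns the size of the tables. It gives no reason to use them for CI tests only. The tables can be multiplied, reweighted, inverted and compared with each other, and a single equation may involve all of them. This raises the question of which edges can be ruled out by *any* equation between low-order marginals.

### 1.1 Main results

All variables are observed and have the same number $q$ of states. We call the marginals on at most $r$ variables the *$r$-marginals*. "Large $q$" means $q\ge q_0(n)$, where $n$ is the number of nodes.

First, CIs do not give the answer. For every $k$ there is a DAG with a missing edge that changes no CI of order at most $k$, but is detected by 3-marginals (Example 4.1).

We therefore introduce *exposed edges* and the *exposure order* $\nu$ of an edge whose addition keeps the graph acyclic. For fixed $s$, the condition $\nu\le s$ can be checked in polynomial time. We prove the following.

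1. If $\nu\le r-2$, the $r$-marginals detect the edge for almost all parameters (Theorem 4.1).
2. If $\nu>r(r+3)/2$ and $q$ is large, the $r$-marginals satisfy the same polynomial equations with and without the edge. On a nonempty open set of parameters they coincide exactly with those of a distribution without the edge (Theorem 6.1).
3. There are edges with $\nu\ge m^2$ that are detected by $(3m+1)$-marginals (Theorem 6.2).

The second statement is the main result, and the third shows that its bound is optimal up to a constant factor. For a known causal order we deduce bounds on the analogue of the representation (Corollary 6.1).

The method also applies to causal effects. For large $q$, an effect that is a function of the $r$-marginals for almost all parameters has an explicit formula in marginals on $r(r+3)/2$ variables. This formula is valid for all positive distributions compatible with the DAG (Theorem 7.1).

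Both completeness results rest on Theorem 5.1. For large $q$ and generic parameters, it describes all linear relations between the ways in which marginals respond to a change of one conditional probability table.

### 1.2 Structure of the paper

Section 2 fixes the notation and Section 3 discusses earlier work. Section 4 introduces exposed edges. Section 5 proves the theorem on linear relations, which is applied to causal structures in Section 6 and to causal effects in Section 7. Section 8 lists what remains open.

## 2 Preliminaries

### 2.1 Graphical background

Let $D$ be a DAG on a set $V$ of $n$ nodes. The *family* of $v$ is $\mathrm{Fa}(v)=\{v\}\cup\mathrm{Pa}(v)$, and $\mathrm{Fa}(A)=\bigcup_{v\in A}\mathrm{Fa}(v)$. A *causal path* is a directed path, possibly of length zero. A *candidate edge* is an edge $a\to b$ outside $D$ such that $D^+=D\cup\{a\to b\}$ is acyclic.

In a hypergraph, a *path* is a sequence of distinct nodes in which consecutive nodes lie in a common hyperedge. A set *separates* $U_1$ from $U_2$ if it meets every path from $U_1$ to $U_2$, including those of length zero. By Menger's theorem, the minimum size of such a set equals the maximum number of disjoint paths from $U_1$ to $U_2$.

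### 2.2 Probability notions

Every variable takes values in $[q]=\{1,\dots,q\}$, where $q\ge2$. A *table* for $v$ is a real function $\theta_v$ of $x_{\mathrm{Fa}(v)}$ with $\sum_{x_v}\theta_v=1$. The tables form an affine space, and the positive tables form an open subset of it.

A distribution is *compatible* with $D$ if it is a product $\prod_v\theta_v$ of nonnegative tables. An intervention $do(x_X)$ removes the tables of $X$ from this product [8]. A property holds *generically* if it holds outside the zero set of a nonzero polynomial.

### 2.3 Definitions for sets of marginals

Let $m_r(P)$ be the vector of all $r$-marginals of $P$. Let $\mathcal X_r^q(D)$ be the Zariski closure of the set of vectors $m_r(P)$ with $P$ compatible with $D$. In other words, it is the common zero set of all polynomials that vanish on these vectors. It also contains the vectors obtained from tables with negative entries, because a polynomial identity on an open set holds everywhere.

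**Definition 2.1.** Two DAGs $D$ and $D'$ are *$r$-equivalent* if $\mathcal X_r^q(D)=\mathcal X_r^q(D')$ for all sufficiently large $q$. For a given $q$, the $r$-marginals *detect* a candidate edge if $\mathcal X_r^q(D)\ne\mathcal X_r^q(D^+)$.

If the edge is detected, then for almost all positive tables of $D^+$ no distribution compatible with $D$ has the same $r$-marginals.

**Definition 2.2.** A *block* is a pair $O=(A,I)$ with $I\subseteq A\subseteq V$. Its *boundary* is $T=\mathrm{Fa}(A)\setminus I$, and its *kernel* is
$$Q_O(x_T)=\sum_{x_I}\prod_{v\in A}\theta_v .$$
Paths and separation in $O$ refer to the hyperedges $\mathrm{Fa}(v)$, $v\in A$.

The marginal on $S$ is the kernel of $(V,V\setminus S)$. We use two identities. If $c\in I$ has no child in $A$, then
$$Q_O=Q_{(A\setminus c,\;I\setminus c)}. \tag{1}$$
If $K\subseteq A$ and $J\subseteq I\setminus\mathrm{Fa}(A\setminus K)$, then
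$$Q_O=\sum_{x_{I\setminus J}}Q_{(K,J)}\prod_{v\in A\setminus K}\theta_v . \tag{2}$$
For the largest admissible $J$ we denote the block $(K,J)$ by $O|K$. Its boundary is
$$\partial K=\mathrm{Fa}(K)\cap\big(T\cup\mathrm{Fa}(A\setminus K)\big).$$

## 3 Previous work

### 3.1 Low-order independences

Textor et al. [13] studied the DAGs faithful to a set of marginal independences. De Campos and Huete [3] used CIs of order at most one together with a known causal order. The representation for arbitrary order is due to Wienöbst [16] and Wienöbst and Liśkiewicz [17]. Kocaoglu [6] characterized when two DAGs have the same CIs up to order $k$. These works use CI statements only.

### 3.2 A single marginal

A marginal of a DAG model can satisfy equations that are not CIs [10, 15]. Tian and Pearl [14] gave a procedure for deriving them, which led to the nested Markov model [9]. Shpitser et al. [12] used such constraints to test edges. Our derivations are those of Tian and Pearl, with a count of the variables they use.

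The closest completeness result is due to Evans [4]. He proved that nested constraints give all equality constraints on one discrete marginal when the hidden variables have unrestricted state spaces. This does not cover our setting. Here many overlapping marginals are constrained jointly, and a variable that is summed out in one of them has only $q$ states and is observed in others.

### 3.3 Several marginals

Wocjan et al. [18] learn networks of bounded in-degree from marginals whose size depends on the in-degree. Budroni et al. [2] give a criterion for indistinguishability from limited marginals, based on gluing marginals together. Lee and Bareinboim [7] identify causal effects by assembling factors obtained from different marginals. The formulas in Theorem 7.1 are of that kind, and our contribution is that they must exist.

Our analytic tool is the norm bound for graph matrices of Ahn, Medarametla and Potechin [1]. The idea that random tensor networks act as near-isometries across minimum cuts appears in Hayden et al. [5].

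## 4 Exposed edges

### 4.1 Motivation and definition

**Example 4.1.** Let $D$ consist of the path $c\to a\to d\to e\to b$, of $k+1$ sources $g_i$ with children $c,b$, and of $k+1$ sources $h_i$ with children $c,d$.

Adding $a\to b$ changes no d-separation of order at most $k$. Recall that two nodes are d-connected given $Z$ iff they are joined by a walk whose colliders lie in $Z$ and whose other nodes lie outside $Z$ [11]. Suppose that such a walk uses $a\to b$, so that $a\notin Z$. Pick sources $g,h\notin Z$ of the two kinds. If $d,e\notin Z$, replace the edge by $a\to d\to e\to b$. Otherwise build the replacement in two parts:

- Start with $a\to d$ if $d\in Z$, and with $a\to d\to e\leftarrow d$ if not.
- Continue with $\leftarrow h\to c\leftarrow g\to b$ if $c\in Z$, and with $\leftarrow a\leftarrow c\leftarrow g\to b$ if not.

Hence $a\to b$ belongs to the order-$k$ representation of [16].

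However, 3-marginals detect it. The nodes $a$ and $e$ have one parent each, so adjusting for this parent expresses all three terms of
$$P(x_b\mid do(x_a))=\sum_{x_e}P(x_e\mid do(x_a))\,P(x_b\mid do(x_e))$$
by 3-marginals. The equation holds in $D$, where $e$ is independent of the $g_i$ under $do(x_a)$. It fails in $D^+$ when $b$ is a noisy copy of $a$ and all other tables are uniform.

The example suggests that we remove tables from the product and then sum out variables, counting the variables that must be observed to do so.

**Definition 4.1.** A *derivation* is a sequence $V=A_0\supseteq A_1\supseteq\dots\supseteq A_m$ in which each step is of one of two kinds.

1. A *deletion* removes one node that has no child in $A_i$.
2. A *cut* passes to an arbitrary subset $A_{i+1}$. The removed nodes are *cut off*, and $\mathrm{Fa}(A_{i+1})\cap\mathrm{Fa}(A_i\setminus A_{i+1})$ is the *interface* of the cut.

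The *order* of the derivation is the size of the union of its interfaces.

**Definition 4.2.** A derivation *exposes* the candidate edge $a\to b$ if $b\in A_m$ and some cut-off node has a causal path to $a$ that avoids $\mathrm{Fa}(A_m)$. The *exposure order* $\nu_D(a\to b)$ is the least order of such a derivation.

Deleting the proper descendants of $b$ and cutting to $\{b\}$ shows that $\nu_D(a\to b)\le|\mathrm{Pa}(b)|$. In Example 4.1 we can cut off $a$, delete $c$, and cut off $d$ together with the $h_i$. This gives $\nu_D(a\to b)\le3$ for every $k$.

A deleted node has no child in any later set. Therefore
$$\text{every node of }\mathrm{Fa}(A_i)\setminus A_i\text{ has been cut off and lies in an interface.} \tag{3}$$

### 4.2 Properties of exposed edges

Fix a derivation, a topological sorting $\prec$, and a set $W$ containing all interfaces. For any positive distribution $P$ we define functions $R_i$ of $x_W$, starting with $R_0=P(x_W)$. The deletion of $c$ sums over $x_c$ if $c\in W$ and does nothing otherwise. A cut sets
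$$R_{i+1}=\prod_{v\in A_{i+1}\cap W}\ \frac{\sum_{(x_w:\ w\in A_i\cap W,\ w\succ v)}R_i}{\sum_{(x_w:\ w\in A_i\cap W,\ w\succeq v)}R_i}. \tag{4}$$

**Lemma 4.1** (Tian and Pearl [14])**.** *If $P$ is positive and compatible with $D$, then $R_i=Q_{(A_i,\,A_i\setminus W)}$.*

*Proof.* Write $Q[C]=Q_{(C,C\setminus W)}$ and use induction on $i$. Deletions are immediate. For a cut let $K=A_{i+1}$ and $C=A_i\setminus K$, and let a superscript restrict a set to an initial segment of $\prec$.

The numerator for $v$ in (4) is $Q[A_i^{\preceq v}]$. This equals $Q[K^{\preceq v}]\,Q[C^{\preceq v}]$ because the interface lies in $W$. Thus the quotient is $Q[K^{\preceq v}]/Q[K^{\prec v}]$. For $v\in K\setminus W$ the same expression equals one, so the product telescopes to $Q[K]$. □

We now show that an exposed edge violates one of the resulting constraints.

**Theorem 4.1.** *Let $a\to b$ be a candidate edge and $s=\nu_D(a\to b)$.*

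1. *If $r\ge s+2$, the $r$-marginals detect the edge for every $q\ge 2$.*
2. *If $r\ge s+3$, no DAG that is $r$-equivalent to $D$ contains $a\to b$.*

*Proof.* Take an exposing derivation of order $s$, and let $u$ be the last cut-off node on its causal path to $a$. We call $u\to\dots\to a\to b$ the *chain*. All chain nodes other than $u$ and $b$ are deleted. Let $W$ consist of the interfaces, $u$ and $b$, and let $\prec$ be a topological sorting of $D^+$.

Since $u\notin\mathrm{Fa}(A_m)$, Lemma 4.1 shows that $R_m$ does not depend on $x_u$ when $P$ is compatible with $D$. After clearing denominators, this gives polynomial equations in $P(x_W)$.

Call a positive distribution a *chain distribution* if it is a Markov chain along the chain, $x_u$ is uniform, $x_b$ depends on $x_u$, and all other variables are independent and uniform. We claim that for such a distribution, $R_i$ is a constant multiple of the marginal on $u$ and the chain nodes in $A_i\cap W$.

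Deletions preserve this. In (4), the factor of a chain node other than $u$ is its conditional distribution given $u$ and the earlier chain nodes of $A_i\cap W$. All other factors are constant. No chain node other than $u$ is cut off, so cuts preserve the claim as well. Hence $R_m$ is a multiple of $P(x_u,x_b)$, which violates the equations. Chain distributions are compatible with $D^+$, so part 1 follows.

For part 2, suppose that $D'$ is $r$-equivalent to $D$ and contains $a\to b$. Given $P$, form $P^*$ on $2q$ states by appending a bit to every variable. The bit of $b$ is a noisy indicator of $x_a=1$, and the other bits are independent and uniform. This preserves compatibility with $D'$, and $m_{r-1}(P^*)$ is a linear function of $m_r(P)$. That linear map therefore sends $\mathcal X_r^q(D')$ into $\mathcal X_{r-1}^{2q}(D')$. For large $q$ it thus sends $\mathcal X_r^q(D)$ into $\mathcal X_{r-1}^{2q}(D)$.

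Now let $P$ pass noisy copies from $u$ to $a$, with all other tables uniform. Then $P$ is compatible with $D$, while $P^*$ is a chain distribution. As $|W|\le r-1$, this is a contradiction. □

The exposure order can be computed from the graph.

**Lemma 4.2.** *Whether $\nu_D(a\to b)\le s$ can be decided in time $n^{s+O(1)}$.*

*Proof.* Try every set $W$ with $|W|\le s$ and every node $u$. Link two nodes if their families share a node outside $W$. Repeatedly cut to the component of $b$ and delete childless nodes other than $b$ and $u$, until the set $A^*$ no longer changes. Then test whether $u$ has a causal path to $a$ avoiding $\mathrm{Fa}(A^*)$. If it does, we have an exposing derivation.

Conversely, consider a derivation with interfaces in $W$ that keeps $b$ and does not delete $u$. By induction, $A^*$ is contained in each of its sets. So the test succeeds whenever this derivation exposes the edge through $u$. □

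## 5 Linear relations between kernels

In this section we fix a node $b$, and all blocks satisfy $b\in A$. A *direction* is a function $\psi$ of $x_{\mathrm{Fa}(b)}$ with $\sum_{x_b}\psi=0$. Let $Q_O[\psi]$ be the kernel with $\theta_b$ replaced by $\psi$. This is the change of $Q_O$ when $\psi$ is added to $\theta_b$. Identities (1) and (2) hold for $Q_O[\psi]$ as long as $b$ is kept.

### 5.1 Tight blocks and their relations

A block is *live* if $b$ has a causal path inside $A$ to a node of $A\setminus I$. If it is not live, summing out the descendants of $b$ within $A$ and then $b$ gives $Q_O[\psi]=0$.

**Definition 5.1.** A block is *tight* if the following hold.

- (T1) Every node of $I$ has a child in $A$.
- (T2) For every $v\in A\setminus b$ there is a path from $\mathrm{Fa}(v)$ to $\mathrm{Fa}(b)$ with all nodes in $I$.
- (T3) $T$ is the only set of size at most $|T|$ that separates $T$ from $\mathrm{Fa}(b)$.

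We *tighten* a live block in two steps. First we apply (1) as long as possible, which never removes $b$. Then we pass to $O|K$, where $K\ni b$ is a fixed set that minimizes $|\partial K|$ and, subject to this, $|K|$. The size of the boundary does not increase. By (1) and (2), each entry of the old kernel is a linear combination of entries of the new one. Its coefficients are polynomials in the tables other than $\theta_b$.

**Lemma 5.1.** *Tightening yields a tight block. If $O$ already satisfies (T1), the size of the new boundary is the minimum size of a set separating $T$ from $\mathrm{Fa}(b)$ in $O$.*

*Proof.* Assume that the first step has been done. Let $K\ni b$ be any subset of $A$, and let $\Sigma$ separate $\partial K$ from $\mathrm{Fa}(b)$ in $O|K$. Let $J$ be the set of nodes reachable from $\mathrm{Fa}(b)$ in $O|K$ while avoiding $\Sigma$. Let $K'$ consist of $b$ and all $v\in K$ whose family meets $J$. Then $\mathrm{Fa}(K')\subseteq J\cup\Sigma$, and $J$ meets neither $T$ nor a family of $A\setminus K'$. Hence $\partial K'\subseteq\Sigma$.

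Taking $K=A$ gives the second claim, since every $\partial K'$ separates $T$ from $\mathrm{Fa}(b)$.

Now let $K$ be the minimizer and $|\Sigma|\le|\partial K|$. Minimality gives $K'=K$ and $\Sigma=\partial K$, which is (T3). For $\Sigma=\partial K$, the equality $K'=K$ is (T2). Finally, (T1) is inherited, because a summed node of $O|K$ has no child in $A\setminus K$. □

Let $O$ be tight and let $c\in A$ have no child in $A$, so that $c\in T$. The block $(A,I\cup c)$ has kernel $\sum_{x_c}Q_O$. If it is live, we call its tightening a *successor* of $O$. A successor has a strictly smaller boundary. A set $\mathcal O$ of tight blocks is *closed* if it contains all successors of its members.

A *relation* on $\mathcal O$ is a tuple of vectors $(f_O)_{O\in\mathcal O}$ such that
$$\sum_{O\in\mathcal O}\langle f_O,Q_O[\psi]\rangle=0\quad\text{for all directions }\psi .$$
We describe two kinds of relations.

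**Sum relations.** For $O$ and $c$ as above, each entry of $\sum_{x_c}Q_O[\psi]$ equals the linear combination of entries of the successor given by the tightening. It equals zero if $(A,I\cup c)$ is not live.

**Exchange relations.** Let $O=(A,I)$ and $O'=(A',I')$ be tight, with boundaries $T$ and $T'$. Link two nodes of $A\cap A'$ if their families share a node of $I\cup I'$. The component $K$ of $b$ is the *core* of the pair. The pair is *aligned* if
$$\mathrm{Fa}(A\setminus K)\cap\mathrm{Fa}(K)\subseteq T'\quad\text{and}\quad \mathrm{Fa}(A'\setminus K)\cap\mathrm{Fa}(K)\subseteq T. \tag{5}$$
By (T2), a block is aligned with itself and the core is then $A$.

For an aligned pair, let $Z_0,Z_1,Z_2$ be the intersections of $\mathrm{Fa}(K)$ with $T\cap T'$, $T\cap I'$ and $I\cap T'$, respectively. Put $E=T\setminus\mathrm{Fa}(K)$ and $E'=T'\setminus\mathrm{Fa}(K)$. Lower-case letters denote values of these sets. Let $Q_K(z_0,z_1,z_2)$ be the kernel of $(K,\mathrm{Fa}(K)\cap I\cap I')$. By (2) and (5),
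$$Q_O(e,z_0,z_1)=\sum_{z_2}L(e,z_0,z_2)\,Q_K,\qquad Q_{O'}(e',z_0,z_2)=\sum_{z_1}L'(e',z_0,z_1)\,Q_K .$$
Here $L$ is the product of the tables of $A\setminus K$, summed over $I\setminus\mathrm{Fa}(K)$, and $L'$ is defined analogously. For $O\neq O'$ we obtain one relation for each $(e,e',z_0)$:
$$\sum_{z_1}L'(e',z_0,z_1)\,Q_O(e,z_0,z_1)=\sum_{z_2}L(e,z_0,z_2)\,Q_{O'}(e',z_0,z_2). \tag{6}$$

**Theorem 5.1.** *Let $q$ be large and let $\mathcal O$ be closed. For generic tables $(\theta_v)_{v\ne b}$, every relation on $\mathcal O$ is a linear combination of sum relations and exchange relations.*

It will suffice to find one choice of tables with this property, and we choose it at random. Each tight block then acts almost isometrically. Different blocks need not be orthogonal, but the exchange relations allow us to make their inner products almost nonnegative.

### 5.2 Random tables

The following bound is a special case of [1]. We include the short proof. Implied constants depend only on the size of the hypergraph and on $\delta$.

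**Lemma 5.2.** *Consider a hypergraph on a set $U$, subsets $U_1,U_2\subseteq U$, and ranges $N_w\subseteq[q]$ for $w\in U$. Give each hyperedge $F$ an array $\xi_F(x_F)$ of uniform random signs, all independent. Define*
$$M(s,t)=\sum_{x\in\prod_w N_w,\ x_{U_1}=s,\ x_{U_2}=t}\ \prod_F\xi_F(x_F).$$
*Let $\mu$ be the minimum size of a set separating $U_1$ from $U_2$. Call a node isolated if it lies neither in a hyperedge nor in $U_1\cup U_2$, and let $\iota$ be the number of isolated nodes. Then for every $\delta>0$ the operator norm satisfies*
$$\mathbb E\|M\|=O\big(q^{(|U|+\iota-\mu)/2+\delta}\big).$$

*Proof.* Expand $\operatorname{tr}(MM^\top)^k$ as a sum over cyclic sequences $x^1,\dots,x^{2k}$ whose neighbours agree alternately on $U_2$ and $U_1$. A term has nonzero expectation only if every sign occurs an even number of times. In such a term an isolated node takes at most $2k$ values, and every other node takes at most $k$.

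Take $\mu$ disjoint paths from $U_1$ to $U_2$, and let $w_0,\dots,w_\ell$ be one of them. Join $(w_i,x^j_{w_i})$ to $(w_{i+1},x^j_{w_{i+1}})$ for all $i$ and $j$. This graph is connected and has at most $k\ell$ edges. The nodes of the path therefore take at most $k\ell+1$ values in total.

Altogether at most $k(|U|+\iota-\mu)+\mu$ values occur, which bounds the exponent of $\mathbb E\operatorname{tr}(MM^\top)^k$. Take the $2k$-th root for large $k$. □

For a multiple $q^\gamma M$ of such a matrix we call the integer $2\gamma+|U|+\iota-\mu$ its *weight*. A random matrix is *small* if its expected norm is $O(q^{-1/3})$. Matrices of negative weight are small.

Let $O$ be tight and $b\in K\subseteq A$. For arrays $\zeta_v(x_{\mathrm{Fa}(v)})$ put
$$N^\zeta_{O,K}(t,z)=q^{-|I|/2}\sum_{x_{\mathrm{Fa}(A)}:\ x_T=t,\ x_{\mathrm{Fa}(K)}=z}\ \prod_{v\in A\setminus K}\zeta_v,\qquad M_O^\zeta=N^\zeta_{O,\{b\}}.$$
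Let the $\xi_v$ be arrays of independent random signs. A set that separates $T$ from $\mathrm{Fa}(K)$ in the families of $A\setminus K$ also separates $T$ from $\mathrm{Fa}(b)$ in $O$. By (T3), $N^\xi_{O,K}$ has weight zero, so
$$\mathbb E\|N^\xi_{O,K}\|=O(q^{1/12}). \tag{7}$$

The next lemma is the central step.

**Lemma 5.3.** *Let $O,O'$ be tight with core $K$. If they are aligned, then $M^\xi_O(M^\xi_{O'})^\top-N^\xi_{O,K}(N^\xi_{O',K})^\top$ is small. Otherwise $M^\xi_O(M^\xi_{O'})^\top$ is small.*

*Proof.* The product $M^\xi_O(M^\xi_{O'})^\top$ is a sum over assignments $x$ of $\mathrm{Fa}(A)$ and $x'$ of $\mathrm{Fa}(A')$ that agree on $\mathrm{Fa}(b)$. Write it as $\sum_J\Gamma_J$, where $J\supseteq\mathrm{Fa}(b)$ is the exact set of common nodes on which they agree.

*Step 1: the weight of $\Gamma_J$.* Glue a left copy of $\mathrm{Fa}(A)$ to a right copy of $\mathrm{Fa}(A')$ along $J$. If $v\in A\cap A'$ and $\mathrm{Fa}(v)\subseteq J$, then $v$ contributes no sign. All other left and right families *survive*. They are the hyperedges of the glued hypergraph, in which $U_1$ is the left copy of $T$ and $U_2$ is the right copy of $T'$.

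For each common node $w\notin J$, split $[q]$ at random into a left and a right range. The indicator of $x_w\ne x'_w$ is four times the probability that both values fall into their ranges. For a fixed split, two surviving copies of a family read disjoint entries of its array. So $\Gamma_J$ is a constant times an average of matrices covered by Lemma 5.2.

All isolated nodes lie in $J$. Let $J^\circ$ be the rest of $J$, and let $\Sigma$ be a minimum separator of $U_1$ and $U_2$. The weight is
$$|T|+|T'|-|J^\circ|-|\Sigma|.$$
Let $J_1$ be the set of nodes of $J^\circ$ reachable from $U_1$ while avoiding $\Sigma$, and put $J_2=J^\circ\setminus(\Sigma\cup J_1)$. Let $S_1$ be $J_1$ together with the nodes of $\Sigma$ in the left copy. Let $S_2$ be $J_2$ together with the nodes of $\Sigma$ in the right copy. Nodes of $\Sigma\cap J$ belong to both, so $|S_1|+|S_2|=|J^\circ|+|\Sigma|$.

A path from $T$ to $\mathrm{Fa}(b)$ in $O$ uses only surviving families until it first meets $J$, and it does so in $J^\circ$. Hence $S_1$ separates $T$ from $\mathrm{Fa}(b)$ in $O$. Likewise $S_2$ separates $T'$ from $\mathrm{Fa}(b)$ in $O'$. By (T3), the weight is negative unless $S_1=T$ and $S_2=T'$. In that case we call $J$ *leading*.

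*Step 2: leading terms.* Let $J$ be leading. Then $J^\circ\cap I\subseteq J_2$ and $J^\circ\cap I'\subseteq J_1$. We claim that no surviving left family meets $J\cap I'$, and that no surviving right family meets $J\cap I$.

Suppose that a surviving left family contains $w\in J\cap I'$. By (T2) there is a path inside $I$ from this family to $\mathrm{Fa}(b)$. Stop it at its first node $w'$ in $J$. It uses only surviving families, and it avoids $\Sigma$ because $S_1=T$. Thus $w\in J_1$ is joined to $w'\in J_2$ while avoiding $\Sigma$, a contradiction. The argument on the right is the same.

Starting from $b$ and following the links that define $K$, the claim shows that no family of $K$ survives. Hence $\mathrm{Fa}(K)\subseteq J$.

Next suppose that the family of some $v\in A\setminus K$ meets $\mathrm{Fa}(K)\cap I'$. Then $v\notin A'$ by the definition of $K$. So this family survives, contrary to the claim. Together with the symmetric statement, this gives (5).

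*Step 3: conclusion.* If the pair is not aligned, there is no leading term. If it is aligned, all leading terms occur in $\sum_{J\supseteq\mathrm{Fa}(K)}\Gamma_J$, and this sum equals $N^\xi_{O,K}(N^\xi_{O',K})^\top$. □

We must still account for the normalization of tables. Put $\eta_v=\xi_v-\frac1q\sum_{x_v}\xi_v$, and let $\Pi$ be the projection that averages a function of $x_{\mathrm{Fa}(b)}$ over $x_b$. A row vector $f(x_T)$ is *centred* if $\sum_{x_c}f=0$ for every $c\in A$ without a child in $A$.

**Lemma 5.4.** *For a tight block $O$, the matrices $N^\eta_{O,K}-N^\xi_{O,K}$ and $M^\xi_O\Pi$ are small when restricted to centred vectors.*

*Proof.* Expanding the $\eta_v$ gives one term for each nonempty $C\subseteq A\setminus K$. This term has an extra factor $(-1/q)^{|C|}$, and each $c\in C$ is replaced in its own family by a new summed node.

Suppose first that some $c\in C$ has no child in $A$. Then the term does not depend on the row coordinate $x_c$, so it vanishes on centred vectors.

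Otherwise no node is isolated, and the weight is $|T|-|C|-|\Sigma|$ for a minimum separator $\Sigma$. The new nodes can be bypassed, so they do not lie in $\Sigma$. The set $\Sigma\cup C$ separates $T$ from $\mathrm{Fa}(b)$ in $O$. If the weight were nonnegative, (T3) would give $C\subseteq T$ and $\Sigma=T\setminus C$.

Take $c\in C$ and a child $v\in A$ of $c$. If $v\in K$, then $c\in\mathrm{Fa}(K)$. If not, (T2) leads from $c$ through $\mathrm{Fa}(v)$ and nodes of $I$ to $\mathrm{Fa}(K)$. In both cases a path avoids $\Sigma$, a contradiction. So the weight is negative.

The matrix $M_O^\xi\Pi$ has an extra factor $1/q$, and $b$ is replaced by a new node in $U_2$. If $b$ has no child in $A$, the matrix vanishes on centred vectors. Otherwise its weight is $|T|-1-|\Sigma|$, where $\Sigma$ separates $T$ from $\mathrm{Pa}(b)$. A nonnegative weight forces $b\in T$ and $\Sigma=T\setminus b$. But then (T2), applied to a child of $b$, gives a path from $b$ to $\mathrm{Pa}(b)$ that avoids $\Sigma$. □

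### 5.3 Proof of Theorem 5.1

*Step 1: choice of tables.* The number of matrices above is bounded in terms of $n$. By Markov's inequality, one choice of signs satisfies (7) and Lemmas 5.3 and 5.4 simultaneously, up to constants. For $\zeta=\eta$ and all centred $f,f'$ we obtain
$$\Big|\big\langle fM^\zeta_O(1-\Pi),\,f'M^\zeta_{O'}(1-\Pi)\big\rangle-\Lambda_{O,O'}(f,f')\Big|\le\varepsilon\|f\|\|f'\| \tag{8}$$
with $\varepsilon=O(q^{-1/4})$. Here $\Lambda_{O,O'}(f,f')=\langle fN^\zeta_{O,K},f'N^\zeta_{O',K}\rangle$ for aligned pairs, and $\Lambda_{O,O'}=0$ otherwise. In particular $\Lambda_{O,O}(f,f)=\|f\|^2$.

After doubling $\varepsilon$, continuity gives (8) for $\zeta_v=\eta_v+1/(\lambda q)$ with $\lambda$ large. The arrays $\theta_v=\lambda\zeta_v$ are tables, and we first prove the theorem for them.

*Step 2: normalizing a relation.* Let $(f_O)$ be a relation. Let $\sigma_j$ be the sum of $\|f_O\|^2$ over the blocks with boundary size $j$. Add a combination of sum and exchange relations so that $(\sigma_n,\sigma_{n-1},\dots,\sigma_1)$ becomes lexicographically minimal. The minimum exists, since it results from successive least-squares problems on affine spaces.

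Successors have smaller boundaries. Minimality with respect to the sum relations therefore says that every $f_O$ is centred.

For an aligned pair $O\ne O'$ define functions of $(e,e',z_0)$ by
$$\alpha=\sum_{z_1}f_O(e,z_0,z_1)L'(e',z_0,z_1),\qquad \alpha'=\sum_{z_2}f_{O'}(e',z_0,z_2)L(e,z_0,z_2).$$
Minimality with respect to (6) gives $\alpha=\alpha'$ if $|T|=|T'|$. It gives $\alpha=0$ if $|T|>|T'|$, and $\alpha'=0$ if $|T|<|T'|$. In all cases $\langle\alpha,\alpha'\rangle\ge0$.

Up to positive constants, $f_ON^\zeta_{O,K}$ is $\sum_e f_OL$, and $f_{O'}N^\zeta_{O',K}$ is $\sum_{e'}f_{O'}L'$. Changing the order of summation shows that $\Lambda_{O,O'}(f_O,f_{O'})$ is a positive multiple of $\langle\alpha,\alpha'\rangle$. So it is nonnegative.

*Step 3: the normalized relation is zero.* Put $g_O=\lambda^{|A|-1}q^{|I|/2}f_O$. Being a relation means $\sum_Og_OM_O^\zeta(1-\Pi)=0$. Taking the squared norm and using (8), we get
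$$0\ \ge\ \sum_O\|g_O\|^2-\varepsilon\Big(\sum_O\|g_O\|\Big)^2\ \ge\ (1-\varepsilon|\mathcal O|)\sum_O\|g_O\|^2 .$$
Since $|\mathcal O|\le3^n$, all $g_O$ vanish for large $q$.

*Step 4: generic tables.* Consider the matrix whose kernel is the space of relations, and the matrix whose columns are the sum and exchange relations. Both are polynomial in the tables, and their product is zero. For the tables of Step 1, their ranks add up to the dimension of the space of tuples $(f_O)$. Generically neither rank is smaller, so the same holds for generic tables. □

## 6 Recovering causal structures from low-order marginals

### 6.1 Edges that cannot be detected

For the node $b$, let $\mathcal O_r$ be the smallest closed set that contains the tightenings of all live blocks $(V,V\setminus S)$ with $|S|\le r$.

**Lemma 6.1.** *Every block $(A,I)\in\mathcal O_r$ has a boundary $T$ with $|T|\le r$. There is a derivation ending in $A$ whose interfaces, together with $T$, contain at most $r+(r-1)+\dots+|T|$ nodes.*

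*Proof.* A tightening consists of deletions followed by one cut, whose interface lies in the new boundary. The first boundary has at most $r$ nodes, and each successor has a smaller one. □

We can now prove the main result.

**Theorem 6.1.** *Let $q$ be large, and let $a\to b$ be a candidate edge with $\nu_D(a\to b)>r(r+3)/2$. Then $\mathcal X^q_r(D)=\mathcal X^q_r(D^+)$. Moreover, there is a nonempty open set of positive tables of $D^+$ whose $r$-marginals are exactly those of positive distributions compatible with $D$.*

*Proof.* We show that the kernels of $D^+$ obey the sum and exchange relations of $D$. Families always refer to $D$.

For $A\ni b$, let $H(A)$ be the set of nodes with a causal path to $a$ that avoids $\mathrm{Fa}(A)$. The node $a$ and all parents of nodes of $H(A)$ lie in $\mathrm{Fa}(A)\cup H(A)$. So for a direction $\psi^+(x_{\mathrm{Fa}(b)},x_a)$ of $D^+$, the expression
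$$Q_O^+=\sum_{x_{I\cup H(A)}}\psi^+\prod_{v\in(A\cup H(A))\setminus b}\theta_v$$
is a function of $x_T$. For $O=(V,V\setminus S)$ it is the change that $\psi^+$ causes in the marginal on $S$. It vanishes if $O$ is not live, because no descendant of $b$ has a causal path to $a$.

*Claim: along a derivation of order at most $r(r+3)/2$ that keeps $b$, identities (1) and (2) hold for $Q^+$.*

No initial part of such a derivation exposes the edge. Hence $H(A_i)$ never contains a cut-off node. We consider the two kinds of steps.

1. Let the step be a cut from $A$ to $K$. By (3), all nodes of $\mathrm{Fa}(A)\setminus\mathrm{Fa}(K)$ are cut off. A causal path to $a$ that avoids $\mathrm{Fa}(K)$ lies in $H(K)$, so it avoids $\mathrm{Fa}(A)$. Thus $H(K)=H(A)$. This set meets no family of $A\setminus K$, and (2) follows.

2. Let the step delete $c$. By (3), all nodes of $\mathrm{Fa}(A)\setminus\mathrm{Fa}(A\setminus c)$ other than $c$ are cut off. So $c$ is the only node of $\mathrm{Fa}(A)$ that can lie in $H(A\setminus c)$. If it does, then no parent of $c$ does, and $H(A\setminus c)=H(A)\cup c$. The two sides of (1) are then the same expression. If it does not, then $H(A\setminus c)=H(A)$, $c\ne a$, and $c$ has no child in $H(A)$. We can then sum out $\theta_c$.

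This proves the claim.

By Lemma 6.1, the tightenings of the marginals and all sum relations on $\mathcal O_r$ arise along derivations of order at most $r(r+1)/2$. An exchange relation needs one more cut for each of its two blocks, namely the cut to the core. By (5), the interface of this cut has at most $r$ nodes. So all these identities hold for $Q^+$, with the same coefficients as for $Q$.

Let the tables other than $\theta_b$ be generic. By Theorem 5.1, the vector $(Q_O^+)_{O\in\mathcal O_r}$ is orthogonal to every relation. It therefore equals $(Q_O[\psi])_{O\in\mathcal O_r}$ for some direction $\psi$ of $D$. Consequently, $\theta_b+\psi^+$ in $D^+$ and $\theta_b+\psi$ in $D$ give the same $r$-marginals. Every table for $b$ in $D^+$ has the form $\theta_b+\psi^+$, so $\mathcal X_r^q(D^+)\subseteq\mathcal X_r^q(D)$. The reverse inclusion is clear.

Finally, choose $\psi$ of minimum norm. It depends continuously on $\psi^+$ and on the other tables wherever the linear system has its maximal rank. Near a generic positive choice of tables and for small $\psi^+$, both $\theta_b+\psi^+$ and $\theta_b+\psi$ are positive. □

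On this open set, no method that sees only the $r$-marginals can decide whether the edge is present, even with unlimited data.

### 6.2 Bounds on the representation

To treat many edges at once, we show that edges of high exposure order do not interfere with each other. This plays the role of Theorem 6.2 in [16].

**Lemma 6.2.** *Let $a\to b$ and $a'\to b'$ be distinct candidate edges of exposure order greater than $s$ that can be added together without creating a cycle. Then $a\to b$ has exposure order greater than $s$ in $D\cup\{a'\to b'\}$.*

*Proof.* Suppose that a derivation of order at most $s$ exposes $a\to b$ in the larger graph. Let $A$ be its last set, and let $\pi$ be the causal path from a cut-off node $u$ to $a$. The same sequence is a derivation in $D$ of order at most $s$. So the set $H=H(A)$, formed in $D$, contains no cut-off node.

It follows that $\pi$ uses $a'\to b'$ and that $b'\in H$. The part of $\pi$ from $u$ to $a'$ avoids $\mathrm{Fa}(A)\cup H$, since otherwise $u\in H$.

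Now omit the deletions of the nodes of $H$. The other deletions remain valid, because every parent of a node of $H$ lies in $H$ or in $\mathrm{Fa}(A)$, and no node of $\mathrm{Fa}(A)$ is deleted. The interfaces do not grow. Indeed, $\mathrm{Fa}(H)\subseteq \mathrm{Fa}(A)\cup H$, and a node of $H$ that was deleted before a cut lies in no family removed by that cut.

The new derivation ends in $A\cup H\ni b'$, and $\mathrm{Fa}(A\cup H)=\mathrm{Fa}(A)\cup H$. So it exposes $a'\to b'$ in $D$, a contradiction. □

Fix a topological sorting $\prec$ of $D$. Let $D_s$ arise from $D$ by adding all candidate edges $a\to b$ with $a\prec b$ and $\nu_D(a\to b)>s$.

**Corollary 6.1.** *Let $r\ge 3$, and let $G$ be the union of all DAGs with topological sorting $\prec$ that are $r$-equivalent to $D$. Then*
$$D_{r(r+3)/2}\subseteq G\subseteq D_{r-3},$$
*and $D_{r(r+3)/2}$ is itself $r$-equivalent to $D$.*

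*Proof.* Add the edges of $D_{r(r+3)/2}$ one at a time. By Lemma 6.2, Theorem 6.1 applies at every step. The second inclusion is part 2 of Theorem 4.1. □

### 6.3 The quadratic bound is necessary

By inverting matrices, one can follow a long derivation while looking at few variables at a time.

**Theorem 6.2.** *For every $m\ge2$ there is a DAG with a candidate edge of exposure order at least $m^2$ that is detected by the $(3m+1)$-marginals for every $q\ge 2$.*

*Proof.* Take nodes $a,c_1,\dots,c_m$, layers $F_1,\dots,F_m$ of $m$ nodes each, a last layer $F_{m+1}=\{b\}$, and groups $G_0,\dots,G_{m-1}$ of $m^2$ sources each. An arrow between sets stands for all possible edges. The edges are:

- $a\to c_m$ and $G_0\to\{c_1,\dots,c_m,b\}$;
- $c_j\to F_j\to F_{j+1}$ for $1\le j\le m$;
- $G_j\to\{c_j\}\cup F_{j+1}$ for $1\le j<m$.

The candidate edge is $a\to b$.

*Exposure order.* Consider a derivation of order less than $m^2$ that keeps $b$. Outside all interfaces there are nodes $g_i\in G_i$ for every $i$, and a node $w\in F_j$ for some $j\le m$. Put
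$$S=\{w,\ g_0,\ g_j,\dots,g_{m-1},\ c_j,\dots,c_m\}\cup F_{j+1}\cup\dots\cup F_{m+1}.$$
Every node of $S\setminus b$ has a child in $S$. The families of $S$ are connected through $w$ and the $g_i$. So no deletion and no cut can be the first step to remove a node of $S$. Hence $a\in\mathrm{Fa}(c_m)$ remains in a family of the last set, and the edge is not exposed.

*Detection.* We write nodes in place of their values. For $1\le i\le j\le m$ let
$$K_{i,j}=P(c_i,\dots,c_m,F_{j+1}\mid do(F_i),do(a)).$$
For $i<m$, let $L_i(F_{i+1}\mid F_i,c_{i+1})$ be the product of the tables of $F_{i+1}$ and $G_i$, summed over $G_i$. The following identities hold in both $D$ and $D^+$:
$$K_{1,j}=\frac{P(a,c_1,\dots,c_m,F_1,F_{j+1})}{P(a)\,P(F_1\mid c_1)},$$
$$\sum_{c_i}K_{i,j}=\sum_{F_{i+1}}L_i\,K_{i+1,j}\quad(i<j),\qquad \sum_{c_j}K_{j,j}=L_j\,P(c_{j+1},\dots,c_m\mid a)\quad(j<m).$$
For each value of $c_{i+1}$, the square matrix $L_i$ is generically invertible, since it is the identity when $F_{i+1}$ copies $F_i$. By induction on $j$, all $K_{i,j}$ and $L_j$ are rational functions of the $(3m+1)$-marginals.

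Now $\sum_{c_m}K_{m,m}=P(b\mid do(F_m),do(a))$ is independent of $a$ in $D$, and generically depends on $a$ in $D^+$. Clearing denominators gives a polynomial that detects the edge. □

## 7 Recovering causal effects from low-order marginals

Once the structure is known, the same restriction on the size of the tables applies to the estimation of effects. An effect might be determined by $r$-marginals through matrix inversions or more complicated algebraic operations. We show that the rules of Lemma 4.1 can replace all of these, with the same quadratic loss.

**Theorem 7.1.** *Let $q$ be large, and let $X$ and $Y\neq\emptyset$ be disjoint sets of nodes. Suppose that $P(x_Y\mid do(x_X))$ equals a function of $m_r(P)$ for almost all positive tables of $D$. Then it is a sum of products of kernels, each of which is obtained by Lemma 4.1 and summation from one marginal on at most $r(r+3)/2$ variables. This formula holds for every positive distribution compatible with $D$.*

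*Proof.* Let $A^*$ be the set of nodes with a causal path to $Y$ that avoids $X$. The effect is the kernel of $O^*=(A^*,A^*\setminus Y)$. This block satisfies (T1) and is live for every $b\in A^*$. Let $T^*$ be its boundary. Throughout the proof, $\partial$ refers to $O^*$.

Call $K\subseteq A^*$ *good* if $|\partial K|\le r$ and $K$ is the last set of a derivation of order at most $r(r+1)/2$.

*Step 1: every $b\in A^*$ lies in a good set.* Let $O=(A,I)$ be the tightening of $O^*$ at $b$, and let $\mu$ be the size of its boundary $T$. If $O\in\mathcal O_r$, then $A$ is good. Assume that $O\notin\mathcal O_r$.

The map $\psi\mapsto Q_{O^*}[\psi]$ has generic rank at least $(q-1)^\mu$. To see this, use Lemma 5.1 to choose $\mu$ disjoint paths from $T^*$ to $\mathrm{Fa}(b)$, each meeting $\mathrm{Fa}(b)$ only at its end. Define the tables for $v\ne b$ as follows.

- On assignments that avoid the state $q$, let $\theta_v$ indicate that nodes on the same path are equal and that nodes on no path equal $1$.
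- Let $\theta_v=0$ if $x_v\ne q$ and some parent has state $q$.
- Use the entries with $x_v=q$ for normalization.

Let $\psi$ be arbitrary on assignments that avoid $q$, and extend it to a direction in the same way. In a nonzero term, the state $q$ propagates down to $Y$. So if $x_{T^*}$ avoids $q$, is constant on each path and equals $1$ elsewhere, then $Q_{O^*}[\psi]$ is the corresponding entry of $\psi$. This gives $(q-1)^\mu$ independent entries.

Both $m_r(P)$ and the effect are affine in $\theta_b$. By the hypothesis and Fubini's theorem, the following holds for almost all choices of the other tables: a direction that leaves $m_r(P)$ unchanged also leaves the effect unchanged. Hence each entry of $Q_{O^*}[\psi]$ is a linear combination of entries of the $Q_{O'}[\psi]$ with $O'\in\mathcal O_r$. It is also a combination of entries of $Q_O[\psi]$.

Let $\mathcal O$ be the smallest closed set containing $\mathcal O_r$ and $O$. We have shown that the $O$-components of the relations on $\mathcal O$ span a space of dimension at least $(q-1)^\mu$. By Theorem 5.1, this space is spanned by components of sum and exchange relations.

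The block $O$ is not a successor of any block of $\mathcal O$. So at most $nq^{\mu-1}$ sum relations involve it. For large $q$, some $O'\ne O$ must therefore share at least $q^\mu$ exchange relations with $O$. In the notation of (6), this means
$$|E|+|E'|+|Z_0|\ge\mu=|E|+|Z_0|+|Z_1|.$$
Thus $Z=Z_0\cup Z_1\cup Z_2$ has at most $|T'|$ nodes.

By (5), $Z$ separates the boundary from $\mathrm{Fa}(b)$ in both blocks. Now (T3) gives $Z=T'$ and $|T'|\ge\mu$. The blocks of $\mathcal O\setminus\mathcal O_r$ other than $O$ have smaller boundaries, so $O'\in\mathcal O_r$. The core $K$ of the pair satisfies $\partial K\subseteq Z=T'$, and it arises from $A'$ by a cut with interface in $T'$. By Lemma 6.1, $K$ is good.

*Step 2: a partition.* We use a standard uncrossing argument, based on
$$|\partial(K\setminus K')|+|\partial(K'\setminus K)|\le|\partial K|+|\partial K'|. \tag{9}$$
To verify (9), regard $T^*$ as an additional family lying outside all sets. A node then belongs to $\partial K$ iff it lies in a family inside $K$ and in one outside $K$. A node counted once on the left is counted at least once on the right. A node counted twice lies in families of both $K\setminus K'$ and $K'\setminus K$, so it is counted twice on the right.

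By Step 1 we can cover $A^*$ by sets $K_j$ that satisfy $|\partial K_j|\le r$ and are subsets of good sets. Take such a cover with $\sum_j|K_j|$ minimal. If two members intersected, (9) would allow us to replace one of them by its difference with the other. So the $K_j$ form a partition of $A^*$.

*Step 3: the formula.* The effect is $\prod_jQ_{O^*|K_j}$, summed over the nodes of $\bigcup_j\partial K_j$ outside $T^*$. Each $K_j$ arises from a good set by one cut with interface in $\partial K_j$. Let $W$ consist of $\partial K_j$ and the interfaces of this derivation, so that $|W|\le r(r+1)/2+r$. Lemma 4.1 computes the kernel of $(K_j,K_j\setminus W)$ from $P(x_W)$. Summing it over $(K_j\cap W)\setminus\partial K_j$ gives $Q_{O^*|K_j}$. □

## 8 Discussion

Our goal was to determine what small marginal tables reveal when they are used for more than CI tests. Tables on three variables already detect edges that CIs of any fixed order miss. For large state spaces, every edge detected by equations between $r$-marginals is detected by a nested constraint on a single marginal of $O(r^2)$ variables, and this bound cannot be improved in general.

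Several questions remain open.

- For $r-2<\nu\le r(r+3)/2$, our theorems do not decide whether an edge is detected. An exact criterion would have to account for the inversions used in Theorem 6.2.
- Corollary 6.1 assumes a known causal order. We do not know whether the union of all $r$-equivalent DAGs is a completed partially directed acyclic graph, as the representation for low-order CIs is.
- The threshold $q_0(n)$ given by our proof is large, and we make no completeness claim for small state spaces.
- Outside the open set of Theorem 6.1, inequality constraints may reveal an edge that no equation detects.
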